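\documentclass{amsart}
\usepackage{amsmath,amssymb,geometry,enumitem}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title[Boundary augmentation and Laplace eigenpairs]{Boundary augmentation and the minimax rate for Laplace eigenpairs on a manifold with unknown boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A main reason for detecting the boundary of a data manifold is to approximate differential operators under boundary conditions. We determine how accurately this can be done for the eigenpairs of the Dirichlet and Neumann Laplace--Beltrami operators. The data are $n$ unlabeled points, drawn with an unknown Lipschitz density from an unknown $d$-dimensional $C^k$ submanifold with boundary, where $k\ge2$. For $d\ge3$, the minimax error, with eigenfunctions measured in $L^2$, has the exact order $n^{-(k+1/2)/(k+d-1)}$. For $C^2$ surfaces it is $n^{-5/6}\sqrt{\log n}$, and for smoother surfaces we determine it up to a factor $\sqrt{\log n}$. These errors are polynomially smaller than the error $n^{-k/(k+d-1)}$ in locating the boundary. They are attained by augmenting the detected boundary according to the numbers of samples in thin collars. Approximating the manifold from inside cannot attain them.
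\end{abstract}

\keywords{Manifold learning; Manifold with boundary; Boundary augmentation; Laplace--Beltrami operator; Minimax rate.}

\maketitle

\section{Introduction}
Many methods of data analysis treat a point cloud as a sample from an unknown manifold and then work with the eigenfunctions of its Laplace--Beltrami operator. When the manifold has a boundary, the operator comes with a boundary condition. The Neumann eigenfunctions are the coordinates sought by Diffusion Maps \cite{CL}, while Dirichlet conditions arise in boundary value problems on point clouds \cite{JH,PH,VBA}. No sample lies on the boundary, so its position must be inferred together with the rest of the geometry.

This is one of the motivations of Kuo and Wu \cite{KW} for their BD-LLE algorithm. It selects the samples in a thin collar of the boundary, using a neighbor count to cancel the unknown density. They close their paper by observing that these samples may be too few to describe the boundary, and they propose augmenting them. Where should the augmented boundary be placed, and how accurate can the resulting operator be? In the minimax sense, the $C^k$ boundary of a $d$-dimensional manifold cannot be located with an error of smaller order than $n^{-k/(k+d-1)}$ \cite{KT,AAL}. Moving the boundary inward by this distance changes the first Dirichlet eigenvalue by the same order. One might therefore expect the same limit for eigenpairs.

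In this work, we show that eigenpairs can be learned polynomially faster than the boundary. We construct a single Riemannian manifold with boundary from the data. For every $k\ge2$ and $d\ge3$, each of its Dirichlet and Neumann eigenpairs has error
\[
O\big(n^{-\frac{k+1/2}{k+d-1}}\big),
\]
where eigenfunctions are compared in $L^2$ of the true manifold. The gain equals half a derivative, and it requires only a Lipschitz density.

Our theoretical contributions are this upper bound (Theorem \ref{upper}) and a lower bound of the same order for all estimators (Theorem \ref{lower}). In dimension two, an extra factor $\sqrt{\log n}$ is unavoidable. It is sufficient when $k=2$, and a factor $\log n$ is sufficient when $k\ge3$. We also prove that imposing the Dirichlet condition on a region inside the manifold cannot improve on $n^{-k/(k+d-1)}$ (Theorem \ref{inner}).

We briefly review earlier work on eigenpairs. On manifolds with boundary, Peoples and Harlim \cite{PH} obtain the rates $(\log n/n)^{1/(2d+6)}$ for eigenvalues and $(\log n/n)^{1/(4d+10)}$ for eigenvectors of graph Laplacians. Minimax rates are established by Garc\'ia Trillos, Li and Venkatraman \cite{GLV} and by Chaubet and Divol \cite{CD} for density-weighted operators on closed manifolds. There the difficulty is the unknown density. Our operator does not involve the density, and its rate is set by the unknown boundary. For the boundary itself, Aamari, Aaron and Levrard \cite{AAL} find the Hausdorff rate $n^{-2/(d+1)}$, up to logarithms, on $C^2$ manifolds. Calder, Park and Slep\v{c}ev \cite{CPS} estimate the distance to the boundary and apply it to differential equations.

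Several of our tools have earlier sources. Correcting a support estimator by counting the points outside it goes back to Gayraud \cite{Ga}, and it gives optimal estimators of volumes and linear functionals \cite{RS,APR}. Our preliminary estimators are local polynomial fits in the spirit of \cite{AL,MR}. Wavelet estimation in negative norms is used for densities in \cite{NB}. The accuracy of the metric under normal projection \cite{Dz} and the duality argument for $L^2$ errors \cite{BO} come from finite element analysis. We add a correction whose collar depends on the frequency, a correction of the metric through close pairs of samples, and a stability estimate that turns weak geometric errors into sharp spectral errors.

Section \ref{review} reviews the required elliptic theory. Section \ref{algorithm} presents the algorithm, Section \ref{theory} states the results, and Section \ref{discussion} discusses their limitations. The proofs are in the appendices. Table \ref{notation} lists the main notation.

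\begin{table}[ht]
\caption{Main notation.}\label{notation}
\begin{tabular}{|l|l|}
\hline
Symbol & Meaning\\ \hline\hline
$M=\iota(N)$, $P$ & The unknown manifold and sampling density\\
$(\Omega,g)$, $\Omega=N_h$ & An isometric copy of $M$ in estimated coordinates\\
$\tilde h$, $\hat h$ & The detected and the augmented boundary\\
$\hat g$ & The estimated metric\\
$\ell=n^{-1/(k+d-1)}$, $\delta=\ell^k$ & The tangential and normal scales at the boundary\\
$\rho=n^{-1/d}\log n$ & The scale in the interior\\
\hline
\end{tabular}
\end{table}

\section{Review of the Laplace--Beltrami operator}\label{review}
Fix a compact connected smooth manifold $N$ of dimension $d\ge2$ with nonempty boundary. Regard it as a domain in a closed Riemannian manifold $\tilde N$ with a product collar $\partial N\times(-1,1)$. In the collar coordinates $(y,t)$, the domain $N$ is $\{t\ge0\}$. Points of $N$ beyond the collar are assigned $t=\infty$. For $h:\partial N\to[-\frac12,\frac12]$, let $N_h$ be obtained from $N$ by replacing $\{t\ge0\}$ with $\{t\ge h(y)\}$. Unless another metric is named, norms, balls and the measures $dx$, $dy$ refer to $\tilde N$.

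Let $\Omega=N_h$ carry a metric $g$. Put $V=H^1_0(\Omega)$ for the Dirichlet condition and $V=H^1(\Omega)$ for the Neumann condition. Define
\[
m(u,v)=\int_\Omega uv\,d\mathrm{vol}_g,\qquad a(u,v)=\int_\Omega\langle\nabla u,\nabla v\rangle_g\,d\mathrm{vol}_g+m(u,v),
\]
and define $T:L^2\to V$ by $a(Tu,v)=m(u,v)$ for all $v\in V$. If $(\lambda_i,\varphi_i)_{i\ge1}$ are the orthonormal eigenpairs of $-\Delta_g$ in nondecreasing order, then $T\varphi_i=\mu_i\varphi_i$ with $\mu_i=1/(1+\lambda_i)$.

We use four standard facts. The first three hold uniformly when $\|h\|_{C^2}+\|g\|_{C^1}+\|g^{-1}\|_\infty$ is bounded.
\begin{enumerate}[label=(E\arabic*)]
\item By min--max and Weyl's law, $\mu_i\asymp i^{-2/d}$.
\item For $2\le q<\infty$, $\|Tu\|_{W^{2,q}}\le C_q\|u\|_{L^q}$ \cite[Chapter 2]{Gr}. By iteration, each $\varphi_i$ is bounded in $W^{2,q}$ and in $C^1$.
\item Let $\Omega^r=\{0\le t-h(y)<r\}$ with $r<\frac12$. By the trace inequality,
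\[
\|w\|_{L^2(\Omega^r)}\le Cr^{1/2}\|w\|_{H^1(\Omega)},\qquad \|w\|_{L^1(\Omega^r)}\le Cr\|w\|_{H^1(\Omega)}.
\]
\item Let $\lambda_j$ be a simple eigenvalue of a smooth metric on $N$, and let $0<\alpha<1$. A change of the metric of small size $\epsilon$ in $C^{0,\alpha}$ changes $(\lambda_j,\varphi_j)$ by $O(\epsilon)$ in $\R\times C^{1,\alpha}$, for a suitable choice of sign. This is perturbation theory in $H^1$ followed by the Schauder estimates for equations in divergence form \cite[Section 8.11]{GT}, \cite[Chapter 5]{Li}.
\end{enumerate}

\section{Boundary augmentation algorithm}\label{algorithm}
\subsection{Setup of the problem and the main idea}
Fix integers $k\ge2$ and $p\ge d$, and a constant $L$.

\begin{assumption}\label{A1}
The manifold is $M=\iota(N)\subset\R^p$, where $\|\iota\|_{C^k}\le L$ and $|\iota(x)-\iota(x')|\ge \operatorname{dist}(x,x')/L$ for all $x,x'\in N$.
\end{assumption}

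\begin{assumption}\label{A2}
The points $z_1,\dots,z_n$ are i.i.d.\ with density $P$ with respect to the volume measure of $M$. The function $P$ is $L$-Lipschitz and $1/L\le P\le L$.
\end{assumption}

Let $\cP$ be the class of these pairs $(M,P)$. Only the points $z_i\in\R^p$ are observed. The algorithm splits them into seven equal batches. Since constant factors are immaterial, $n$ denotes the size of one batch in the algorithm and in its analysis.

Constants $c,C$, including those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $N,p,k,L$ and on the index $j$ of the eigenpair. Those used to construct the manifold do not depend on $j$. We always take $n$ large. An event is \emph{overwhelming} if its complement has probability $O(n^{-b})$ for every $b$, uniformly over $\cP$. The scales in Table \ref{notation} satisfy
\begin{equation}\label{scales}
n\ell^{d-1}\delta=1,\qquad \delta\le\ell^2,\qquad \delta\le n^{-c}\rho,\qquad \rho\le n^{-c}\ell .
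\end{equation}

A boundary patch of width $\ell$ and depth $\delta$ contains about one sample, so an error of order $\delta$ on each patch is unavoidable. If these errors have a common sign, their effect spreads over the manifold and has size $\delta$. If they average to zero, most of their effect stays in a layer of depth $\ell$, where it has $L^2$ norm $\delta\ell^{1/2}$. The purpose of the augmentation is to produce this cancellation at every scale above $\ell$.

\subsection{Construction of the coordinates}
The first two batches transfer the problem to $\tilde N$. The following proposition is proved in Appendix \ref{app:coord}.

\begin{proposition}\label{coord}
From two batches, one can construct maps $\pi$ and $f_0$ with the following properties on an overwhelming event.
\begin{enumerate}[label=(\arabic*)]
\item The map $\pi$ is defined near $M$ in $\R^p$ and takes $M$ diffeomorphically onto a domain $\Omega=N_h$ with $|h|\le\frac14$. The inverse $f:\Omega\to M$ satisfies $\|h\|_{C^k}+\|f\|_{C^k}\le C_0$ and $|df(v)|\ge c|v|$.
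\item On the $\rho$-neighborhood of $\Omega$, the map $f_0$ into $\R^p$ is smooth, with $\|f_0\|_{C^2}\le C$ and $|df_0(v)|\ge c|v|$.
\item On $\Omega$, the residual $\eta=f-f_0$ satisfies $df_0^\top\eta=0$ and $|\nabla^i\eta|\le C\rho^{k-i}$ for $0\le i\le k$.
\end{enumerate}
\end{proposition}

From now on, we condition on the first two batches and assume that this event occurs. The remaining points $x_i=\pi(z_i)=(y_i,t_i)$ are i.i.d.\ in $\Omega$. Their density $Q$ with respect to $dx$ is $C$-Lipschitz, and $c\le Q\le C$. With $g=df^\top df$, the manifold $(\Omega,g)$ is isometric to $M$. It remains to estimate $h$ and $g$.

\subsection{Detection and augmentation of the boundary}
Partition $\partial N$ into $O(\ell^{1-d})$ cells, each contained in a coordinate cube $I$ of side $\ell$. Divide $I$ into a large fixed number of congruent subcubes $I'$. Using the third batch, choose a polynomial $\mathfrak p$ of degree less than $k$ that minimizes, up to an additive $\delta$,
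\[
\mathcal D(\mathfrak p)=\max_{I'}\Big|\min_{i:\,y_i\in I'}\big(t_i-\mathfrak p(y_i)\big)\Big| .
\]
On the cell, the \emph{detected boundary} $\tilde h$ is $\mathfrak p$, truncated to $[-\frac14,\frac14]$. If some subcube contains no $y_i$, put $\tilde h=0$ there. When $d=k=2$, we use instead
\begin{equation}\label{envelope}
\tilde h(y)=\sup\big\{h'(y):\ \|h'\|_{C^2}\le C_0,\ |h'|\le\tfrac14,\ h'(y_i)\le t_i\text{ for all }i\big\}.
\end{equation}

Next let $w=\ell^{2/3}$, and partition $\partial N$ into cells $E$ of diameter at most $w$ and volume $|E|\asymp w^{d-1}$. The fourth batch estimates the density at the boundary by
\[
\hat Q(y)=\frac{\#\{i:\ y_i\in E,\ w<t_i-\tilde h(y_i)<2w\}}{nw|E|},\qquad y\in E .
\]

Take finitely many volume-preserving charts of $\partial N$ and smooth functions $\chi_\alpha$ supported in them, with $\sum\chi_\alpha^2=1$. In each chart, multiply $\chi_\alpha$ by an orthonormal basis of compactly supported $C^k$ wavelets with $k$ vanishing moments, the scaling functions being placed at level $0$. Call the nonzero products $e_{\nu l}$, where $\nu\ge0$ is the level. Standard wavelet theory \cite{Me} gives the following.
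\begin{enumerate}[label=(W\arabic*)]
\item For $v\in L^2(\partial N)$, $v=\sum\langle v,e_{\nu l}\rangle e_{\nu l}$ and $\sum\langle v,e_{\nu l}\rangle^2=\|v\|_{L^2}^2$.
\item Level $\nu$ has $O(2^{\nu(d-1)})$ functions. Their supports have diameter $O(2^{-\nu})$ and bounded overlap, and $|e_{\nu l}|+2^{-\nu}|\nabla e_{\nu l}|\lesssim2^{\nu(d-1)/2}$.
\item $|\langle v,e_{\nu l}\rangle|\lesssim2^{-\nu(k+(d-1)/2)}\|v\|_{C^k}$.
\item $\|\sum\beta_{\nu l}e_{\nu l}\|^2_{L^2}\lesssim\sum\beta_{\nu l}^2$ and $\|\sum\beta_{\nu l}e_{\nu l}\|^2_{H^{-1/2}}\lesssim\sum2^{-\nu}\beta_{\nu l}^2$.
\end{enumerate}
Let $\bar\nu=\lceil\log_2(1/\ell)\rceil$. For $\nu\le\bar\nu$, put $A_\nu=A(1+\bar\nu-\nu)$ with a large constant $A$, except that $A_\nu=0$ when $d=k=2$. Let $H_\nu=\tilde h+A_\nu\delta$. Using the fifth batch, define the \emph{augmented boundary}
\begin{equation}\label{augment}
\hat h=\sum_{\nu\le\bar\nu}\sum_l\hat\beta_{\nu l}e_{\nu l},\qquad
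\hat\beta_{\nu l}=\langle H_\nu,e_{\nu l}\rangle-\frac1n\sum_{i:\ t_i<H_\nu(y_i)}\frac{e_{\nu l}(y_i)}{\hat Q(y_i)} .
\end{equation}
Thus the samples in the collar $\{h\le t<H_\nu\}$ determine how far the boundary is moved outward from $H_\nu$. Low frequencies need a very small bias and use deeper collars. High frequencies carry most of the variance and use thinner ones.

\subsection{Correction of the metric}\label{sec:metric}
The metric $g_0=df_0^\top df_0$ has error $O(\rho^k)$, which exceeds the target $\delta\ell^{1/2}$ when $d$ is large. We correct it using pairs of samples that are much closer than the typical spacing.

A \emph{partition of unity at scale $r$} consists of smooth $\psi_b\ge0$ on $\tilde N$ that sum to $1$ and are supported in balls $B(o_b,r)$ of bounded overlap, with $|\nabla^i\psi_b|\le C_ir^{-i}$ and $I_b:=\int\psi_b\,dx\asymp r^d$. Near $o_b$ we use normal coordinates. Take such a partition at scale $R=\rho^{1/2}$, and \emph{keep} $b$ if $B(o_b,2R)\subset N_{\tilde h+R}$. Put $s=\rho^{5/4}$.

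The map $\mathcal AS=\int_{|v|\le1}vv^\top(v^\top Sv)\,dv$ is positive definite on symmetric matrices. Hence $\kappa(v)=\mathcal A^{-1}(vv^\top)1_{|v|\le1}$ satisfies $\int\kappa(v)\,v^\top Sv\,dv=S$. The quantity
\[
D(x,x')=|f(x')-f(x)|^2-|f_0(x')-f_0(x)|^2
\]
is observed at pairs of samples. With $x_i$ from the sixth batch and $x'_{i'}$ from the seventh, put
\[
U_b=\frac1{n^2I_bs^{d+2}}\sum_{i,i'}\psi_b(x_i)\,\kappa\Big(\frac{x'_{i'}-x_i}{s}\Big)D(x_i,x'_{i'}).
\]
Let $\hat Q_b$ be $(nI_b)^{-1}\sum_i\psi_b(x_i)$, truncated to the interval $[c,C]$ containing the values of $Q$. Let $\hat\Gamma_b$ be the projection of $U_b/\hat Q_b^2$ onto the ball of matrices of Frobenius norm at most $C\rho^k$, with $C$ large. Define
\begin{equation}\label{metric}
\hat g=g_0+\sum_{b\text{ kept}}\psi_b\hat\Gamma_b .
\end{equation}

\medskip\noindent\textbf{Algorithm 1} (Boundary augmentation).
\begin{enumerate}[label=\arabic*:]
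\item Construct $\pi$ and $f_0$, and map the remaining samples to $\tilde N$.
\item Construct $\tilde h$ and $\hat Q$, and then $\hat h$ by \eqref{augment} and $\hat g$ by \eqref{metric}.
\item Compute the $j$-th normalized Dirichlet or Neumann eigenpair $(\hat\lambda_j,\hat\phi_j)$ of $(N_{\hat h},\hat g)$.
\item Output $\hat\lambda_j$ and $\hat\varphi_j=\hat\phi_j\circ\mathrm r\circ\pi$, where $\mathrm r(y,t)=(y,\max\{t,\hat h(y)\})$ and $\mathrm r$ is the identity beyond the collar.
\end{enumerate}
Both outputs are truncated to $[-n,n]$, and anything undefined is replaced by $0$.

\section{Theoretical Analysis}\label{theory}
\subsection{Preliminary definitions}
Fix either boundary condition, and let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $M$. An estimator is a measurable rule that returns a number $\hat\lambda$ and a Borel function $\hat\varphi$ on $\R^p$.

\begin{definition}
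Let $S_j$ be the set of eigenfunctions for $\lambda_j$ with unit norm in $L^2(M)$, and let $\gamma_j=\min\{1,\min_{\lambda_i\ne\lambda_j}|\lambda_i-\lambda_j|\}$. The loss is
\[
\cL_j=|\hat\lambda-\lambda_j|+\gamma_j\min_{\varphi\in S_j}\|\hat\varphi-\varphi\|_{L^2(M)} .
\]
\end{definition}
The factor $\gamma_j$ lets us state results without assuming a spectral gap. Set $\Lambda=\log^4n$ and
\[
r_n=n^{-\frac{k+1/2}{k+d-1}}\times
\begin{cases}1,&d\ge3,\\ \sqrt{\log n},&d=2,\ k=2,\\ \log n,&d=2,\ k\ge3.\end{cases}
\]
The power of $n$ here equals $\delta\ell^{1/2}$. For a covariant $2$-tensor $\Gamma$ on $\Omega$, let $\|\Gamma\|_*$ be the supremum of $\int_\Omega\langle\Gamma,Z\rangle\,dx$ over contravariant tensors with $\|Z\|_{H^1(\Omega)}\le1$.

\subsection{Analysis of the augmented manifold}
The next two propositions give the bias and variance analyses of $\hat h$ and $\hat g$. They are proved in Appendices \ref{app:boundary} and \ref{app:metric}.

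\begin{proposition}\label{boundary}
Let $\xi=\hat h-h$. There is an overwhelming event $\cG$, determined by the first five batches, on which $|\tilde h-h|\le\delta\log^2n$ and $|\xi|+\ell|\nabla\xi|\le\Lambda\delta$. Moreover,
\[
\E\,1_\cG\big(\|\xi\|^2_{H^{-1/2}(\partial N)}+\ell\|\xi\|^2_{L^2(\partial N)}\big)\lesssim r_n^2 .
\]
\end{proposition}

\begin{proposition}\label{interior}
On $\cG$, the metric $\hat g$ has bounded $C^1$ norm and bounded inverse on the $\rho$-neighborhood of $\Omega$, and $|\hat g-g|\lesssim\rho^k$ on $\Omega$. Moreover, $\E\,1_\cG\|\hat g-g\|_*^2\lesssim\delta^2\ell$.
\end{proposition}

These weak errors control the eigenpairs. The following deterministic estimate is proved in Appendix \ref{app:stability}.

\begin{proposition}\label{stability}
On $\cG$, the output of Algorithm 1 satisfies $\cL_j\lesssim\epsilon$, where
\[
\epsilon=\|\xi\|_{H^{-1/2}(\partial N)}+\ell^{1/2}\|\xi\|_{L^2(\partial N)}+\|\hat g-g\|_*+\Lambda^2\delta\ell .
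\]
\end{proposition}

\subsection{The minimax rate}
We now state the main results. The upper bound is proved in Appendix \ref{app:stability}, and the two lower bounds in Appendix \ref{app:lower}.

\begin{theorem}\label{upper}
Let $d\ge2$, $k\ge2$ and $j\ge1$. For both the Dirichlet and the Neumann condition, Algorithm 1 satisfies
\[
\sup_{(M,P)\in\cP}\big(\E\cL_j^2\big)^{1/2}\le Cr_n .
\]
\end{theorem}

\begin{theorem}\label{lower}
Fix either boundary condition. Suppose that for some smooth embedding $\iota_*:N\to\R^p$, the eigenvalue $\lambda_j$ is simple and $\nabla\varphi_j$ does not vanish identically on the boundary. If $L$ is large enough, then for large $n$ every estimator satisfies
\[
\sup_{(M,P)\in\cP}\big(\E\cL_j^2\big)^{1/2}\ge c\,n^{-\frac{k+1/2}{k+d-1}}\times
\begin{cases}1,&d\ge3,\\ \sqrt{\log n},&d=2.\end{cases}
\]
The bound already holds on the subclass $\cP_*$ in which $P$ is uniform and $M$ is a domain in a known smooth extension $M^+$ of $\iota_*(N)$. Here $c$ and the required size of $L$ may depend on $\iota_*$.
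\end{theorem}

For the first Dirichlet eigenpair, every smooth embedding satisfies the hypothesis, by Hopf's lemma. For the first nonconstant Neumann eigenpair, every smooth domain of $\R^d$ with simple $\lambda_2$ satisfies it. Otherwise a partial derivative of $\varphi_2$ would be a Dirichlet eigenfunction, whereas the second Neumann eigenvalue lies below the first Dirichlet eigenvalue.

The two theorems identify the minimax rate up to constants when $d\ge3$ or $k=2$. It is faster than $n^{-1/2}$ as soon as $k\ge d-1$. For $C^2$ manifolds the exponent is $5/(2d+2)$. When $d>4$, this exceeds even the exponent $2/d$ for estimating a \emph{closed} $C^2$ manifold in Hausdorff distance \cite{AAL}.

Our last result explains why augmentation is needed. For a closed set $\hat M\subset M^+$, let $\lambda_1(\hat M)$ be the infimum of the Rayleigh quotient over $H^1$ functions vanishing outside $\hat M$.

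\begin{theorem}\label{inner}
Let $\iota_*$ be any smooth embedding and let $L$ be large. Suppose a rule returns a closed set $\hat M\subset M^+$ with $\Pr\{\hat M\subset M\}\ge\frac9{10}$ throughout $\cP_*$. Then, for large $n$,
\[
\sup_{(M,P)\in\cP_*}\Pr\Big\{\lambda_1(\hat M)-\lambda_1(M)\ge c\,n^{-\frac{k}{k+d-1}}\Big\}\ge\frac14 .
\]
\end{theorem}

\section{Discussion}\label{discussion}
Boundary estimators are usually judged by their distance to the true boundary, or by the overlap of the detected points with a collar. Proposition \ref{stability} shows that eigenpairs are governed by a weaker quantity, the $H^{-1/2}$ norm of the signed displacement. Counting samples in collars brings this quantity down to the optimal size.

Our results concern statistical accuracy, and we report no numerical experiments. The algorithm uses the parameters of the class, the constants may depend on $p$, and the first step selects a map from a finite list obtained by compactness. A graph-based implementation with the same rate would be useful. We do not treat noisy samples, or the rate for eigenvalues alone, which may be faster. For $d=2$ and $k\ge3$, a factor $\sqrt{\log n}$ remains between our bounds.

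\appendix

\section{Proof of Proposition \ref{coord}}\label{app:coord}
\subsection{Coarse coordinates}
\begin{lemma}\label{coarse}
One batch selects, from a fixed finite list, a smooth map $\pi'$ that satisfies (1) of Proposition \ref{coord}, with $|h|\le\frac18$, on an overwhelming event.
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the $C^1$ closure of the embeddings in Assumption \ref{A1}. It is compact and consists of $C^1$ embeddings. For $\iota_0\in\mathcal I$, extend $\iota_0^{-1}$ to a $C^1$ map from a neighborhood of $\iota_0(N)$ into $\tilde N$. Let $\pi'$ be a smooth approximation of it in $C^1$, so close that $\pi'\circ\iota_0$ is an embedding onto some $N_{h_0}$ with $|h_0|\le\frac1{16}$.

We claim that $\pi'$ has the required properties, with uniform constants, for all admissible $M$ within some Hausdorff distance $\epsilon_0(\iota_0)$ of $\iota_0(N)$. Otherwise there are admissible $\iota_i$ with $\iota_i(N)\to\iota_0(N)$ for which the properties fail with the constants $i$ and $1/i$. A subsequence converges in $C^1$ to an embedding with image $\iota_0(N)$. This limit is $\iota_0$ composed with a $C^1$ diffeomorphism of $N$. Hence $\pi'\circ\iota_i$ is eventually an embedding onto a domain $N_{h_i}$, with $h_i\to h_0$ in $C^1$. It is bounded in $C^k$, so the inverse function theorem gives uniform bounds, a contradiction.

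Cover the compact family of images by finitely many Hausdorff balls of radii $\epsilon_0(\iota_0)/3$. Select the first center $\iota_0(N)$ within $\epsilon_0(\iota_0)/2$ of the batch. This succeeds because the batch is within any fixed Hausdorff distance of $M$ on an overwhelming event.
\end{proof}

\subsection{Fitting and projecting}
Let $\Omega'=\pi'(M)$, and extend the inverse $f':\Omega'\to M$ to $\tilde N$ with bounded $C^k$ norm. Take a partition of unity at scale $\rho$. Let $\mathfrak p_b$ be an $\R^p$-valued polynomial of degree less than $k$ that minimizes $\max|\mathfrak p_b(\pi'(z_i))-z_i|$ over the points of the second batch with $\pi'(z_i)\in B(o_b,5\rho)$. Put $f_0=\sum\psi_b\mathfrak p_b$.

Suppose $\operatorname{supp}\psi_b$ meets the $3\rho$-neighborhood of $\Omega'$. Then $B(o_b,5\rho)\cap\Omega'$ contains a ball of radius $c\rho$. Since $n\rho^d\ge\log^2n$, for any fixed $c'>0$ the samples are $c'\rho$-dense in all these balls on an overwhelming event. The Taylor polynomial $\mathfrak t_b$ of $f'$ at $o_b$ has residuals $O(\rho^k)$, so $\mathfrak p_b-\mathfrak t_b=O(\rho^k)$ at the samples. For small $c'$, Markov's inequality for polynomials extends this bound to the small ball. Equivalence of norms then gives $\nabla^i(\mathfrak p_b-\mathfrak t_b)=O(\rho^{k-i})$ on $B(o_b,\rho)$. Near $o_b$, write $f_0=\mathfrak t_b+\sum_{b'}\psi_{b'}(\mathfrak p_{b'}-\mathfrak t_b)$. With $\eta'=f'-f_0$, we obtain on the $3\rho$-neighborhood of $\Omega'$
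\begin{equation}\label{fit}
|\nabla^i\eta'|\lesssim\rho^{k-i}\quad(i\le k),\qquad |\nabla^if_0|\le C_i(1+\rho^{k-i})\quad(\text{all }i).
\end{equation}

Define $\pi(z)$ as the solution $x$, within $c\rho$ of $x'=\pi'(z)$, of
\[
df_0(x)^\top(z-f_0(x))=0 .
\]
Work in a chart centered at a point of $\Omega'$. By \eqref{fit}, the rescaled map $v\mapsto(f_0(\rho v)-f_0(0))/\rho$ is uniformly an immersion and has bounded derivatives of every order. For $|z-f_0(x')|\le c'\rho$, the implicit function theorem gives
\[
x=x'+\rho\,Y\big(x'/\rho,\ (z-f_0(x'))/\rho\big),
\]
where $Y$ has bounded derivatives of every order and $Y(\cdot,0)=0$. In the rescaled variable, $\eta'/\rho$ has $C^k$ norm $O(\rho^{k-1})$. Hence $\sigma=\pi\circ f'$ satisfies $|\nabla^i(\sigma-\mathrm{id})|\lesssim\rho^{k-i}$ for $i\le k$.

Thus $\sigma$ is bounded in $C^k$ and close to the identity in $C^1$. It maps $\Omega'$ diffeomorphically onto a domain $N_h$, and $f=f'\circ\sigma^{-1}$ satisfies (1). Statement (2) follows from \eqref{fit}. The bounds in (3) follow from $\eta\circ\sigma=\eta'+f_0-f_0\circ\sigma$ by the same rescaling, and $df_0^\top\eta=0$ is the definition of $\pi$.\qed

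\section{Proof of Proposition \ref{boundary}}\label{app:boundary}
\subsection{Lemmas for the preliminary estimators}
\begin{lemma}\label{pilot}
On each cell, $\Pr\{\sup|\tilde h-h|>u\delta\}\le Ce^{-cu}$ for all $u\ge0$. When $d=k=2$, we also have $\tilde h\ge h$.
\end{lemma}

\begin{proof}
Since $|\tilde h-h|\le\frac12$, assume $u\delta\le\frac12$. Let $W=\max_{I'}\min_{y_i\in I'}(t_i-h(y_i))$. By \eqref{scales}, the region $\{y\in I',\ 0\le t-h(y)\le u\delta\}$ has probability at least $cu/n$. Hence $\Pr\{W>u\delta\}\le Ce^{-cu}$, and it suffices to show $|\tilde h-h|\lesssim W+\delta$.

Let $\mathfrak t$ be the Taylor polynomial of $h$ of degree $k-1$ on $I$. Both $\mathcal D(\mathfrak t)$ and $\mathcal D(\mathfrak p)$ are at most $W'=W+C\delta$. In each $I'$, we have $\mathfrak p-\mathfrak t\ge-2W'$ at the sample minimizing $t_i-\mathfrak p(y_i)$, and $\mathfrak p-\mathfrak t\le2W'$ at the sample minimizing $t_i-\mathfrak t(y_i)$. If there are enough subcubes, Markov's inequality bounds the oscillation of $\mathfrak p-\mathfrak t$ on $I'$ by $\frac12\sup_I|\mathfrak p-\mathfrak t|$. Therefore $\sup_I|\mathfrak p-\mathfrak t|\le4W'$.

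When $d=k=2$, the function $h$ competes in \eqref{envelope}, so $\tilde h\ge h$. Define $W$ using the two intervals of length $\ell$ adjacent to $I$. Every competitor satisfies $h'-h\le W$ at one point of each interval. Linear interpolation gives $h'-h\le W+C\ell^2$ on $I$.
\end{proof}

\begin{lemma}\label{density}
The event $\cG_0$ on which $|\tilde h-h|\le\delta\log^2n$ and $|\hat Q(y)-Q(y,h(y))|\le Cw$ for all $y$ is overwhelming.
\end{lemma}

\begin{proof}
The first bound follows from Lemma \ref{pilot} and a union bound. Given it, the region counted by $\hat Q$ lies in $\Omega$ and within $O(w)$ of $(y,h(y))$. So the conditional mean of $\hat Q(y)$ is $Q(y,h(y))+O(w)$. By Chernoff's bound, a deviation larger than $w$ has probability at most $2\exp(-cnw^{d+2})$. Finally, $nw^{d+2}=\ell^{-(k+d/3-7/3)}\ge\ell^{-1/3}$.
\end{proof}

\subsection{The bias and variance analyses}
Condition on the first four batches, in $\cG_0$. Let $\beta_{\nu l}=\langle h,e_{\nu l}\rangle$ and $u_\nu=H_\nu-h$, so that $|u_\nu|\lesssim\delta\log^2n$. Write $u_\nu^\pm$ for its positive and negative parts. The conditional bias of $\hat\beta_{\nu l}$ is $\langle b_\nu,e_{\nu l}\rangle$, where
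\[
b_\nu(y)=u_\nu(y)-\frac1{\hat Q(y)}\int_{h(y)}^{h(y)+u_\nu^+(y)}Q(y,t)\,dt=-u_\nu^-(y)+O(w\delta\log^2n).
\]
Its conditional variance is $O(n^{-1}\int e_{\nu l}^2u_\nu^+\,dy)$.

Put $i=\bar\nu-\nu$. Lemma \ref{pilot} gives $\E u_\nu^+(y)\lesssim(1+A_\nu)\delta$. For large $A$, it also gives $\E u_\nu^-(y)^2\lesssim4^{-i}\delta^2$; when $d=k=2$ this holds because $u_\nu^-=0$. Apply (W1) to the bias and (W2) to the variance. Since $\delta/n=\delta^2\ell^{d-1}$,
\begin{equation}\label{level}
\E\,1_{\cG_0}\sum_l(\hat\beta_{\nu l}-\beta_{\nu l})^2\lesssim\delta^2\Big(4^{-i}+\ell^{4/3}\log^4n+(1+A_\nu)2^{-i(d-1)}\Big).
\end{equation}
By (W4), level $\nu$ enters $\|\xi\|^2_{H^{-1/2}}+\ell\|\xi\|_{L^2}^2$ with weight $2^{-\nu}+\ell$. By (W2) and (W3), the levels $\nu>\bar\nu$ contribute $O(\delta^2\ell)$. For $\nu\le\bar\nu$ the weight is $O(2^i\ell)$, and the first two terms of \eqref{level} contribute $O(\delta^2\ell)$ in total. The last term contributes
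\[
O\Big(\delta^2\ell\sum_{i=0}^{\bar\nu}(1+A_{\bar\nu-i})\,2^{-i(d-2)}\Big)=O(r_n^2).
\]

It remains to prove the uniform bounds. The number of nonzero terms in the sum defining $\hat\beta_{\nu l}$ has conditional mean $O(n2^{-\nu(d-1)}\delta\log^2n)$. This bound is at least $c\log^2n$. By Chernoff's bound, all these numbers are of at most the same order on an overwhelming event $\cG\subset\cG_0$. There $|\hat\beta_{\nu l}-\beta_{\nu l}|\lesssim2^{-\nu(d-1)/2}\delta\log^2n$. Summing with (W2), and using (W3) for $\nu>\bar\nu$, gives $|\xi|+\ell|\nabla\xi|\lesssim\delta\log^3n$.\qed

\section{Proof of Proposition \ref{interior}}\label{app:metric}
Condition on the first five batches, in $\cG$. Let $\Gamma=g-g_0$. Differentiating $df_0^\top\eta=0$ gives
\[
\Gamma_{\alpha\beta}=-2\langle\partial_{\alpha\beta}f_0,\eta\rangle+\langle\partial_\alpha\eta,\partial_\beta\eta\rangle=O(\rho^k).
\]
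Together with $|\hat\Gamma_b|\lesssim\rho^k$, this proves the deterministic assertions. If $b$ is kept, then $B(o_b,2R)\subset\Omega$. Otherwise $\Omega\cap\operatorname{supp}\psi_b\subset\Omega^{CR}$.

\subsection{The bias and variance analyses}
Every $C^1$ curve $z:[0,1]\to\R^p$ satisfies
\[
|z(1)-z(0)|^2=\int_0^1|\dot z|^2\,d\tau-\frac12\int_0^1\!\!\int_0^1|\dot z(\tau)-\dot z(\tau')|^2\,d\tau\,d\tau' .
\]
Apply this to $f(x+\tau v)$ and $f_0(x+\tau v)$ and subtract. Since $|\nabla^2f_0|\lesssim1$ and $|\nabla^2\eta|\lesssim\rho^{k-2}$,
\[
D(x,x+v)=\int_0^1v^\top\Gamma(x+\tau v)v\,d\tau+O(\rho^{k-2}|v|^4).
\]
For a kept $b$, let $\bar\Gamma_b=I_b^{-1}\int\psi_b\Gamma\,dx$. On $B(o_b,2R)$, the sampling density in coordinates is $Q(o_b)+O(R)$. Translating $\psi_b$ by $\tau v$, where $|v|\le s$, changes it by $O(s/R)$. The defining property of $\kappa$ therefore gives
\[
\E U_b-Q(o_b)^2\bar\Gamma_b=O\big(\rho^k(R+s/R+s^2/\rho^2)\big)=O(\rho^{k+1/2}).
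\]

The statistic $U_b$ is the average over $n^2$ pairs of a kernel of size $O(\rho^kR^{-d}s^{-d})$, supported on a set of measure $O(R^ds^d)$. Integrating out either variable leaves a function of size $O(\rho^kR^{-d})$ on a set of measure $O(R^d)$. As $1/n\le\rho^d$,
\[
\E|U_b-\E U_b|^2\lesssim\rho^{2k}\Big(\frac1{n^2R^ds^d}+\frac1{nR^d}\Big)\lesssim\rho^{2k+d/4}.
\]
Also $\E|\hat Q_b-Q(o_b)|^2\lesssim R^2+(nR^d)^{-1}$. The projection defining $\hat\Gamma_b$ does not increase the distance to $\bar\Gamma_b$. Hence
\[
|\hat\Gamma_b-\bar\Gamma_b|\lesssim|U_b-Q(o_b)^2\bar\Gamma_b|+\rho^k|\hat Q_b-Q(o_b)|,\qquad
\E|\hat\Gamma_b-\bar\Gamma_b|^2\lesssim\rho^{2k}(\rho+\rho^{d/4}).
\]

\subsection{Combining the local estimates}
On $\Omega$, write
\[
\hat g-g=\sum_{b\text{ kept}}\psi_b(\hat\Gamma_b-\bar\Gamma_b)+\sum_{b\text{ kept}}\psi_b(\bar\Gamma_b-\Gamma)-\sum_{b\text{ not kept}}\psi_b\Gamma .
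\]
The squared $L^2$ norm of the first sum is $O(\sum I_b|\hat\Gamma_b-\bar\Gamma_b|^2)$. Each term of the second sum has mean zero in its chart. By Poincar\'e's inequality on $B(o_b,R)$, that sum has norm $O(\rho^kR)$ in $\|\cdot\|_*$. By (E3), so does the third. Therefore $\E\|\hat g-g\|_*^2\lesssim\rho^{2k}(\rho+\rho^{d/4})$.

If $d\ge4$, this is $O(\rho^{2k+1})=O(\ell^{2k+1})$. If $d\le3$, then $d<2k(k-1)$, which gives $\rho^{2k}=O(\ell^{2k+1})$. Since $\ell^{2k+1}=\delta^2\ell$, the proof is complete.\qed

\section{Proofs of Proposition \ref{stability} and Theorem \ref{upper}}\label{app:stability}
\subsection{Comparison of the forms}
We work on $\cG$, where $\epsilon\lesssim\Lambda^2\delta$. Use the coordinates $(y,\tau)$ with $\tau=t-h(y)$. This change of variables preserves $dx$ and is bounded in $C^2$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Put
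\[
\theta(y,\tau)=\chi(\tau/\ell)\xi(y),\qquad \Phi(y,\tau)=(y,\tau+\theta(y,\tau)),
\]
and let $\Phi$ be the identity outside $\Omega^\ell$. As $|\nabla\theta|\lesssim\Lambda\delta/\ell\to0$, the map $\Phi$ is a diffeomorphism from $\Omega$ onto $N_{\hat h}$. By \eqref{scales}, $N_{\hat h}$ lies in the $\rho$-neighborhood of $\Omega$. Let $G=\Phi^*\hat g$, and let primes denote the objects of Section \ref{review} for $(\Omega,G)$. Thus $\lambda'_j=\hat\lambda_j$, and we may take $\varphi'_j=\hat\phi_j\circ\Phi$. Since $\hat g$ is Lipschitz and $\rho^k\le\delta\le\ell^2$,
\begin{gather}
(G-g)_{\alpha\beta}=(\hat g-g)_{\alpha\beta}+g_{\tau\beta}\,\partial_\alpha\theta+g_{\alpha\tau}\,\partial_\beta\theta+O(\Lambda^2\delta)1_{\Omega^\ell},\label{expand}\\
|G-g|\lesssim\delta+\Lambda\delta\ell^{-1}1_{\Omega^\ell}.\label{size}
\end{gather}

By (E1), there is $J$ with $j\le J\le C$ and $\mu_J-\mu_{J+1}\ge c$. Let $\mathcal E$ be the span of $\varphi_1,\dots,\varphi_J$. Put $\epsilon_1=\Lambda\delta\ell^{-1/2}$, and note that $\epsilon_1^2\le\Lambda^2\delta\ell\le\epsilon$.

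\begin{lemma}\label{forms}
Let $\mathfrak d$ be $a'-a$ or $m'-m$. For $u\in H^1$, $v\in H^2$ and $\varphi\in\mathcal E$,
\[
|\mathfrak d(u,v)|\lesssim\epsilon_1\|u\|_{H^1}\|v\|_{H^2},\qquad |\mathfrak d(\varphi,v)|\lesssim\epsilon\|\varphi\|_{L^2}\|v\|_{H^2}.
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{size}, the Cauchy--Schwarz inequality, and (E3) applied to $v$ and $\nabla v$.

For the second, normalize $\|\varphi\|_{L^2}=\|v\|_{H^2}=1$. The coefficients of the forms are smooth functions of the metric, so
\[
\mathfrak d(\varphi,v)=\int_\Omega\langle G-g,Z\rangle\,dx+O\Big(\int_\Omega|G-g|^2(|v|+|\nabla v|)\,dx\Big).
\]
Here $Z$ is a combination of $\nabla\varphi\otimes\nabla v$ and $\varphi v$ with coefficients bounded in $C^1$. By (E2), $\nabla\varphi$ is bounded and $\nabla^2\varphi$ is bounded in $L^{2d}$. Sobolev's inequality for $\nabla v$ then gives $\|Z\|_{H^1}\lesssim1$. By \eqref{size} and (E3), the remainder is $O(\Lambda^2\delta\ell)$.

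Now insert \eqref{expand}. Its first term contributes $O(\|\hat g-g\|_*)$, and its last term contributes $O(\Lambda^2\delta\ell)$ by (E3). The middle terms give, for a vector field $X$ with $\|X\|_{H^1}\lesssim1$,
\[
\int_\Omega X^\alpha\partial_\alpha\theta\,dx=-\int_\Omega\theta\operatorname{div}X\,dx-\int_{\partial N}\xi(y)X^\tau(y,0)\,dy .
\]
We have $\|\theta\|_{L^2}\le\ell^{1/2}\|\xi\|_{L^2}$, and the trace of $X^\tau$ is bounded in $H^{1/2}(\partial N)$. Both integrals are therefore $O(\epsilon)$.
\end{proof}

\begin{lemma}\label{resolvent}
For $\varphi\in\mathcal E$ with $\|\varphi\|_{L^2}\lesssim1$, we have $\|T'\varphi-T\varphi\|_{H^1}\lesssim\epsilon_1$ and $\|T'\varphi-T\varphi\|_{L^2}\lesssim\epsilon$.
\end{lemma}

\begin{proof}
The function $e=T'\varphi-T\varphi$ satisfies, for $v\in V$,
\[
a'(e,v)=(m'-m)(\varphi,v)-(a'-a)(T\varphi,v),
\]
and $T\varphi\in\mathcal E$. Taking $v=e$ and using the first bound of Lemma \ref{forms} gives $\|e\|_{H^1}\lesssim\epsilon_1$. Next take $v=Te$, so that $\|v\|_{H^2}\lesssim\|e\|_{L^2}$. Both bounds of Lemma \ref{forms} give
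\[
m(e,e)=a(e,v)=a'(e,v)-(a'-a)(e,v)\lesssim(\epsilon+\epsilon_1^2)\|e\|_{L^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{stability}}
Let $O_{il}=m'(\varphi_i,\varphi'_l)$. By Lemma \ref{resolvent},
\begin{equation}\label{quasi}
\sum_{l\ge1}(\mu'_l-\mu_i)^2O_{il}^2\lesssim\epsilon^2\qquad(i\le J).
\end{equation}
Since $\|G-g\|_\infty\to0$, min--max gives $\mu'_l/\mu_l\to1$ uniformly. Thus $\mu_i-\mu'_l\ge c/2$ for $i\le J<l$, and $\sum_{l>J}O_{il}^2\lesssim\epsilon^2$. By Lemma \ref{forms}, the functions $\varphi_1,\dots,\varphi_J$ are $m'$-orthonormal up to $O(\epsilon)$. Hence the $J\times J$ matrix $\mathbf O=(O_{il})$ is within $O(\epsilon)$ of an orthogonal matrix. By \eqref{quasi},
\[
\mathbf O\operatorname{diag}(\mu'_l)\mathbf O^\top=\operatorname{diag}(\mu_i)+O(\epsilon).
\]
Weyl's inequality gives $|\mu'_j-\mu_j|\lesssim\epsilon$, and so $|\hat\lambda_j-\lambda_j|\lesssim\epsilon$.

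Inverting $\mathbf O$ shows that $\varphi'_j$ is within $O(\epsilon)$ of $\phi=\sum_{i\le J}O_{ij}\varphi_i$ in $L^2$, and $m(\phi,\phi)=1+O(\epsilon)$. If $\lambda_i\ne\lambda_j$, then \eqref{quasi} gives $|O_{ij}|\lesssim\epsilon/\gamma_j$. Therefore $\varphi'_j$ is within $O(\epsilon/\gamma_j)$ of a unit eigenfunction for $\lambda_j$.

It remains to replace the unknown map $\Phi$ by $\mathrm r$. We have $\hat\phi_j\circ\mathrm r=\varphi'_j\circ\Psi$, where $\Psi=\Phi^{-1}\circ\mathrm r$. This map is the identity outside $\Omega^\ell$. It maps each segment $\{y\}\times[0,\ell]$ into itself and moves its points by at most $2|\xi(y)|$. The Cauchy--Schwarz inequality along segments and Fubini's theorem give
\[
\|\varphi'_j\circ\Psi-\varphi'_j\|_{L^2}\lesssim\|\xi\,\partial_\tau\varphi'_j\|_{L^2(\Omega^\ell)} .
\]
Now $\mu'_j\varphi'_j=T\phi+(T'-T)\phi+T'(\varphi'_j-\phi)$. The first term has bounded gradient, and the others are $O(\epsilon_1+\epsilon)$ in $H^1$. So the last display is $O(\ell^{1/2}\|\xi\|_{L^2}+\Lambda\delta(\epsilon_1+\epsilon))=O(\epsilon)$. Truncation to $[-n,n]$ does not increase the loss, because $\lambda_j$ and the functions in $S_j$ are bounded.\qed

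\subsection{Combining the estimates to prove Theorem \ref{upper}}
Propositions \ref{boundary}, \ref{interior} and \ref{stability} give $\E\,1_\cG\cL_j^2\lesssim r_n^2+\Lambda^4\delta^2\ell^2\lesssim r_n^2$, conditionally on the event of Proposition \ref{coord}. The loss is always $O(n)$, and both that event and $\cG$ are overwhelming. Their complements contribute $o(r_n^2)$.\qed

\section{Proofs of Theorem \ref{lower} and Theorem \ref{inner}}\label{app:lower}
\subsection{A family of manifolds}
Identify $N$ with $\iota_*(N)\subset M^+$. In this appendix, all geometric quantities refer to $M^+$. We use Fermi coordinates $(y,t)$, so that $t$ is the signed distance to $\partial N$ and is positive inside. Let $(\lambda,\varphi)$ be the $j$-th eigenpair of $N$, with $\varphi$ extended smoothly.

Choose a boundary point where $\nabla\varphi\ne0$. This vector is normal in the Dirichlet case and tangential in the Neumann case. Let $X=t$ in the first case, and let $X$ be a suitable coordinate of $y$ in the second. Then $|\langle\nabla\varphi,\nabla X\rangle|\ge c$ on a coordinate patch of $\partial N$.

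In this patch, take $K\asymp\ell^{1-d}$ points $y^i$ that are $3\ell$-separated. Let $B\ge0$ be a nonzero smooth function supported in the unit ball. For $\omega\in\{0,1\}^K$, put
\[
B_i(y)=c_0\delta B\big((y-y^i)/\ell\big),\qquad u_\omega=\sum_i\omega_iB_i,\qquad M_\omega=N\cup\{-u_\omega(y)\le t\le0\}.
\]
Give $M_\omega$ the uniform distribution. We have $\|u_\omega\|_{C^k}\lesssim1$ and $\|u_\omega\|_{C^{1,1/4}}\lesssim\delta\ell^{-5/4}\le\ell^{3/4}$. Parametrize $M_\omega$ by $(y,t)\mapsto(y,t-\chi_0(t)u_\omega(y))$, with a fixed cutoff $\chi_0$. This shows that all these distributions belong to $\cP_*$ when $L$ is large. It also shows, by (E4) and min--max, that $\gamma_j\ge c$ and that the $j$-th eigenvalue of $M_\omega$ is simple, with
\begin{equation}\label{close}
|\lambda_\omega-\lambda|+\|\varphi_\omega-\varphi\|_{C^1(M_\omega)}\lesssim\ell^{3/4}.
\end{equation}

Say that bump $i$ is \emph{hit} if $\{-B_i(y)\le t<0\}$ contains a sample. Each bump has volume $O(c_0/n)$. For small $c_0$, the expected number of hit bumps is therefore at most $K/8$ for every $\omega$. Give $\omega$ the prior probability proportional to $\mathrm{vol}(M_\omega)^n$. This cancels the normalization in the likelihood. Consequently, \emph{given the data, the bits of the bumps that are not hit are independent and uniform on $\{0,1\}$}.

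\subsection{Recovering the boundary from an eigenpair}
Let $\cH$ be the Hilbert space of functions in $H^2(N)$ that satisfy the boundary condition. Define $F_i\in\cH^*$ by
\[
F_i(\zeta)=\mp\int_{\partial N}B_i\big(\langle\nabla\varphi,\nabla\zeta\rangle-\lambda\varphi\zeta\big)\,dy,
\]
with the minus sign for Dirichlet and the plus sign for Neumann.

\begin{lemma}\label{green}
For $\zeta\in\cH$,
\[
\int_N\varphi_\omega(\Delta+\lambda_\omega)\zeta=\sum_i\omega_iF_i(\zeta)+O(\delta\ell^{3/4})\|\zeta\|_{H^2}.
\]
\end{lemma}

\begin{proof}
By density, assume that $\zeta$ is smooth. In the Dirichlet case, Green's formula turns the left side into $-\int_{\partial N}\varphi_\omega\partial_t\zeta\,dy$. Since $\varphi_\omega$ vanishes at $t=-u_\omega(y)$, \eqref{close} gives $\varphi_\omega(y,0)=u_\omega(y)\partial_t\varphi(y,0)+O(\delta\ell^{3/4})$.

In the Neumann case, extend $\zeta$ to $t<0$ independently of $t$, and use it in the weak equation for $\varphi_\omega$. The left side becomes
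\[
\int_{M_\omega\setminus N}\big(\langle\nabla\varphi_\omega,\nabla\zeta\rangle-\lambda_\omega\varphi_\omega\zeta\big).
\]
Apply \eqref{close} and integrate in $t$ over an interval of length $u_\omega(y)\lesssim\delta$. In both cases the error is $O(\delta\ell^{3/4})\int_{\partial N}(|\zeta|+|\nabla\zeta|)\,dy$, and the trace inequality finishes the proof.
\end{proof}

\begin{lemma}\label{capacity}
We have $\|F_i\|_{\cH^*}^2\gtrsim\delta^2\ell^d$ if $d\ge3$, and $\|F_i\|_{\cH^*}^2\gtrsim\delta^2\ell^2\log n$ if $d=2$.
\end{lemma}

\begin{proof}
Let $r=(|y-y^i|^2+t^2)^{1/2}$ and $\zeta=(X-X(y^i,0))\vartheta(r)$, where $\vartheta$ is a cutoff equal to $1$ on $[0,\ell]$. This function is odd in $t$ in the Dirichlet case and even in the Neumann case, so it belongs to $\cH$. On the support of $B_i$, we have $\nabla\zeta=\nabla X$ and $|\zeta|\le\ell$. Hence $|F_i(\zeta)|\gtrsim\delta\ell^{d-1}$.

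For $d\ge3$, a standard cutoff vanishing for $r\ge2\ell$ gives $\|\zeta\|_{H^2}^2\lesssim\ell^{d-2}$. For $d=2$, take $\vartheta(r)=\Theta(\log r/\log\ell)$, where $\Theta$ is smooth, vanishes on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$. The second coordinate derivatives of $\zeta$ are supported in $\ell\le r\le\ell^{1/2}$ and are $O(1/(r|\log\ell|))$. Thus $\|\zeta\|_{H^2}^2\lesssim1/\log n$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
Let $(\hat\lambda,\hat\varphi)$ be an estimator with finite risk. Without increasing the loss, we may assume $|\hat\lambda-\lambda|\le1$ and $\int_N\hat\varphi\varphi\ge0$. Then $\|\hat\varphi+\varphi_\omega\|_{L^2(N)}\ge\frac12$ by \eqref{close}, so $\|\hat\varphi-\varphi_\omega\|_{L^2(N)}\le5\|\hat\varphi+\varphi_\omega\|_{L^2(N)}$. It follows that $|\hat\lambda-\lambda_\omega|+\|\hat\varphi-\varphi_\omega\|_{L^2(N)}\lesssim\cL_j$.

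The functional $\hat F(\zeta)=\int_N\hat\varphi(\Delta+\hat\lambda)\zeta$ depends only on the data. By Lemma \ref{green},
\[
\Big\|\hat F-\sum_i\omega_iF_i\Big\|_{\cH^*}\lesssim\cL_j+\delta\ell^{3/4}.
\]
Given the data, the mean square of the left side is at least the posterior variance of $\sum\omega_iF_i$. This variance is $\frac14\sum\|F_i\|^2_{\cH^*}$, where the sum runs over the bumps that are not hit. Averaging over the prior and the data gives
\[
\max_\omega\E\cL_j^2\ge cK\min_i\|F_i\|^2_{\cH^*}-C\delta^2\ell^{3/2}.
\]
By Lemma \ref{capacity}, the right side is at least $c\delta^2\ell$ for $d\ge3$, and at least $c\delta^2\ell\log n$ for $d=2$.\qed

\subsection{Proof of Theorem \ref{inner}}
Use the same family and prior for the first Dirichlet eigenpair. Taking $\zeta=\varphi$ in Lemma \ref{green} and using \eqref{close} gives
\begin{equation}\label{hadamard}
\lambda_\omega=\lambda-\int_{\partial N}u_\omega|\nabla\varphi|^2\,dy+O(\delta\ell^{3/4}).
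\end{equation}
Let $\omega^0$ be the indicator of the hit bumps. If $\hat M\not\subset M_{\omega^0}$, then $\hat M\subset M_\omega$ has posterior probability at most $\frac12$. The hypothesis therefore gives $\Pr\{\hat M\not\subset M_{\omega^0}\}\le\frac15$. More than $K/2$ bumps are hit with probability at most $\frac14$.

Given data outside these two events, $\omega$ has at least $K/4$ more ones than $\omega^0$ with posterior probability at least $\frac12$. In that case, domain monotonicity and \eqref{hadamard} give
\[
\lambda_1(\hat M)\ge\lambda_{\omega^0}\ge\lambda_\omega+c\delta .
\]
Under the prior, this has probability at least $\frac12(1-\frac15-\frac14)>\frac14$. The same bound then holds for some $\omega$.\qed

\end{document}
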